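\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Criterion for Markov output statistics of an inhibitory neuron
with randomly delayed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neuron that starts afresh after each spike, with a refractory period $r\ge0$, inhibits
itself through a line that holds one impulse and has independent, identically distributed
delays of finite mean. Under positivity, regularity and inhibition conditions on a single
interspike interval, it is proven that the stationary output is a Markov chain of some finite
order only if it is a renewal process. For a class of Poisson-driven neurons with complete
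reset, and for the Poisson-driven leaky integrate-and-fire neuron with subthreshold input
impulses and any partial reset, this happens exactly when the delay exceeds each $x>r$ with
probability $e^{-\beta x}$, for some $0<\beta\le\infty$.
\end{abstract}

\section{Introduction}

A neuron that forgets its past at every spike, and is driven by a Poisson stream, produces
independent interspike intervals (ISIs). Delayed feedback changes this, because an impulse
travelling along the feedback line outlives the spikes fired meanwhile. Vidybida \cite{V18}
proved, for a class of Poisson-driven neurons with fast {\it Cl}-type inhibitory feedback,
that the ISIs are then not a Markov chain of any order. In that theorem the delay is constant,
transmission never fails, the feedback impulse resets the neuron completely, and there is no
refractory period.

Here we relax these four restrictions and determine which distributions of the delay give
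a Markov output.

\subsection{Biological inspiration}

Each restriction is an idealization. Synaptic latency fluctuates, transmitter release
sometimes fails, and real neurons are refractory. Moreover, as is pointed out in \cite{V18},
the data on inhibitory autapses indicate that one impulse removes only part of the
depolarization. Variable delay, unreliable transmission and partial reset are explicitly left
aside in \cite{V18}, and renewal stimulation is proposed there for further work.

The non-Markov property under inhibitory feedback was obtained for the binding neuron with
threshold 2 by Kravchuk and Vidybida \cite{KV13}, who also treated a model with refractoriness
\cite{KV14}. A class of neurons with excitatory feedback is considered in \cite{V15}. The
distribution of a single ISI under inhibitory feedback is found in \cite{VS18} for Poisson
input and in \cite{SV22} for renewal input. All these papers take the delay to be a constant
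$\Delta$. The proof in \cite{V18} finds a jump of the joint ISI density on the hyperplane
where the intervals add up to $\Delta$. The jump comes from the atom of the delay distribution,
so this argument does not apply once the delay has a continuous jitter, however small.

We show that the conclusion survives, with one exceptional family of delays. Take a neuron of
the class of \cite{V18}, or a Poisson-driven leaky integrate-and-fire (LIF) neuron with
threshold at least 2 and partial reset. Let the line hold one impulse, and let its delays be
independent with a common law of finite mean. Without refractoriness, the output is Markov of
some finite order if and only if the delay is exponential, and then the ISIs are independent.
With refractoriness, the tail of the delay must be that of an exponential law beyond the
refractory period, or vanish there. Transmission failures do not change the answer.

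\section{Definitions and assumptions}\label{defs}

\subsection{Neuron without feedback}

The neuron and its input enter only through the following conditions.
\begin{itemize}
\item Cond1: At each spike the neuron and its input start afresh. Only the content of the
feedback line, if there is one, is carried over to the next ISI.
\item Cond2: Without feedback the ISI has a probability density $p(t)$. For some $r\ge0$, the
refractory period, $p$ vanishes on $(0,r]$ and is positive and continuous on $(r,\infty)$.
\end{itemize}
We put $P(t)=\int_t^\infty p(u)\,du$.

\subsection{Feedback line action}

The time to live $s$ of an impulse in the line is the time left until it reaches the neuron.
We assume that an ISI which begins with time to live $s>0$ has a probability density
$q(t\mid s)$, and we put
\begin{equation}\label{k}
k_t(s)=\int_0^t\big(p(u)-q(u\mid s)\big)\,du .
\end{equation}
This is the amount by which an impulse due at time $s$ lowers the probability of firing by
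time $t$. The line has the following properties.
\begin{itemize}
\item Prop1: The delays are independent of each other and of the input. They have a common law
$\mu$ on $(0,\infty)$ with finite mean. We write $G(x)=\mu((x,\infty))$.
\item Prop2: The line holds at most one impulse. A spike enters it if and only if it is empty.
\item Prop3: $q(t\mid s)=p(t)$ if $t<s$ or $s\le r$. The function $q$ is continuous on the set
$\{r<s\le t\}$, and is bounded on $\{t\le L\}$ for every $L$.
\item Prop4: (a) There are numbers $r_j>r$, $r_j\to r$, with $k_{r_j}(s)\ge0$ for all $s$.
(b) $\liminf_{t\to\infty}\,(P(t)+k_t(s))/P(t)>0$ for every $s$.
\end{itemize}
Prop3 says that an impulse does nothing before it arrives, and is lost if it arrives during the
refractory period. Its action may be partial, random, or extended in time up to the next spike.
Prop4 is a weak form of inhibition. Both parts hold if $k_t(s)\ge0$ for all $t,s$, that is, if
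feedback never hastens firing. We use the weaker form in order to include the whole class of
\cite{V18}.

The ISIs $T_j$ and the times to live $s_j$ at their beginnings thus evolve as follows. Given
the past, $T_j$ has density $q(\cdot\mid s_j)$. If $T_j<s_j$, then $s_{j+1}=s_j-T_j$. Otherwise
$s_{j+1}$ is a new delay with law $\mu$. The chain $(s_j)$ has a unique stationary law, see
Sec.~\ref{joint}, and this defines the stationary regime.

The assumptions so far allow a feedback that does nothing. To identify the exceptional delays
we need the feedback to be detectable. An \emph{exponential polynomial} is a finite linear
combination of functions $x^le^{zx}$, with $l=0,1,\dots$ and $z\in\mathbb C$. It is
\emph{decaying} if it tends to zero as $x\to+\infty$, or equivalently if all its exponents
have $\operatorname{Re}z<0$.
\begin{itemize}
\item Det1: $k_t(s)\to0$ as $s\downarrow0$, for every $t$.
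\item Det2: If $\nu\ne0$ is a finite positive measure on $(r,\infty)$, then
$\int k_t\,d\nu\ne0$ for some $t$.
\item Det3: If $\varphi\ne0$ is a real decaying exponential polynomial, then
$\int_0^\infty k_t(s)\varphi(s)\,ds\ne0$ for some $t$.
\end{itemize}
Det1 reflects the fact that a {\it Cl}-type impulse does not act on a neuron at rest.

\section{Results}

Put $\kappa_t=\int k_t\,d\mu$.

\begin{theorem}\label{main}
Assume Cond1--Cond2 and Prop1--Prop4. In the stationary regime the following are equivalent:
\begin{itemize}
\item[(i)] the ISIs form a Markov chain of some finite order;
\item[(ii)] the ISIs are independent;
\item[(iii)] $\int_{(a,\infty)}k_t(s-a)\,\mu(ds)=G(a)\,\kappa_t$ for all $a>r$, $t>r$.
\end{itemize}
If Det1--Det3 hold as well, these statements are equivalent to
\begin{itemize}
\item[(iv)] there is $\beta\in(0,\infty]$ such that $G(x)=e^{-\beta x}$ for all $x>r$.
\end{itemize}
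If only Det1--Det2 are added, (i)--(iii) fail for every bounded delay with $G(r)>0$.
\end{theorem}

For $r=0$, statement (iv) means that the delay is exponential. The value $\beta=\infty$ is
possible only for $r>0$, and means that every impulse arrives during the refractory period.

The second theorem concerns concrete models. The neurons of \cite{V18} are deterministic and
Poisson-driven, fire only at input impulses, and return to rest after firing. Their ISI density
$p^0$ is bounded, continuous, positive on $(0,\infty)$, and has $p^0(0)=0$.

In the LIF neuron the voltage decays with time constant $\tau$ and rises by $h$ at each input
impulse. When it exceeds $V_0$, the neuron fires and the voltage returns to $0$. We assume
$0<h<V_0$ and define the threshold $m\ge2$ by $(m-1)h\le V_0<mh$.

\begin{theorem}\label{models}
Let the line satisfy Prop1--Prop2. Let the neuron be held at rest for a time $r\ge0$ after each
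spike, and let each feedback impulse be effective, independently, with probability
$\eta\in(0,1]$.
\begin{itemize}
\item[(a)] Suppose that the neuron belongs to the class of \cite{V18} and that an effective
impulse returns it to rest. Then (i)--(iv) are equivalent.
\item[(b)] Suppose that the neuron is LIF, that an effective impulse multiplies its voltage by
$\rho\in[0,1)$, and that the input is a renewal process whose interval density is bounded,
continuous and positive on $(0,\infty)$. Then (i)--(iii) are equivalent, and they fail for every
bounded delay with $G(r)>0$. If the input is Poisson, or if $\rho(m-1)h+h\le V_0$ (for example,
if $\rho=0$), then (i)--(iv) are equivalent.
\end{itemize}
\end{theorem}

The theorem of \cite{V18} is the case $r=0$, $\eta=1$, $\mu=\delta_\Delta$ of part (a).
Theorem~\ref{models} is proven in the Appendix by checking the assumptions of
Theorem~\ref{main}.

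\subsection{Proof outline}

The main implication is (i)$\Rightarrow$(iii). Observing an ISI of length $t$ transforms the
distribution of the time to live by a linear map $K_t$. For functions of finite Markov chains,
it is classical that Markov order $n$ means that products of $n$ such maps have rank at most one,
once unobservable directions are discarded; see \cite{Gilbert,Heller,Holland}. We follow this
idea, although our space is in general infinite-dimensional.

We first show that, if (iii) fails, the only unobservable feature of the line is the position
of an arrival inside the refractory period. It then remains to show that the rank of all long
products cannot drop to one. For $r=0$ the reason is that suitable short ISIs leave the line
almost unchanged. For $r>0$ there are no short ISIs. In that case we show that a drop of rank
forces $G$ to solve a second order differential equation beyond $r$, and then contradicts
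Prop4(a). Finally, we solve the convolution equations (iii) by the Laplace transform.

\subsection{The proof}

\subsubsection{Structure of the joint densities}\label{joint}

For a finite signed measure $\sigma$ on $(0,\infty)$, let $\bar\sigma(x)=\sigma((x,\infty))$,
$x\ge0$, be its tail, so that $\bar\sigma(0)$ is its mass. Let $\sigma S_a$ be the measure with
tail $\bar\sigma(a+\cdot)$. Operators are written on the right. For $t>r$ define
\begin{equation}\label{K}
\sigma K_t=p(t)\,\sigma S_t+c_t(\sigma)\,\mu,\qquad
c_t(\sigma)=\int_{(0,t]}q(t\mid s)\,\sigma(ds).
\end{equation}
The first term describes an impulse that is still in the line, and the second an impulse that
has been replaced. A \emph{word} is a finite, possibly empty, sequence $w=(t_1,\dots,t_n)$ of
numbers greater than $r$. Put $K_w=K_{t_1}\cdots K_{t_n}$, and let $f_\sigma(w)$ be the mass of
$\sigma K_w$. If $s_1$ has law $\sigma$, then $f_\sigma$ is the joint density of
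$T_1,\dots,T_n$. In particular, $f_\sigma(t)=\int q(t\mid s)\,\sigma(ds)$.

Write $f_s$ for $f_{\delta_s}$. Then $f_\sigma=\int f_s\,\sigma(ds)$ and
\[
f_s(t,w)=\begin{cases}p(t)f_{s-t}(w),&s>t,\\ q(t\mid s)f_\mu(w),&s\le t.\end{cases}
\]
By Prop3, $f_s(w)$ is bounded uniformly in $s$ when $w$ ranges over a bounded set of words of
given length. Induction on the length, with dominated convergence for $f_\mu$, shows that
$f_{s'}(w')\to f_s(w)$ when $s'\to s$ from below and $w'\to w$ from above in each coordinate
(equalities allowed). Hence $f_\sigma$ is right-continuous, jointly in its arguments.

Let $Q=\int_r^\infty p(t)S_t\,dt$. One step of the chain $(s_j)$ sends $\sigma$ to
$\sigma Q+C\mu$, where the constant $C$ restores the mass. The mass of $\sigma Q^j$ is the
probability that a sum of $j$ independent ISIs without feedback is less than an independent
variable with law $\sigma$. It tends to zero, so a stationary law must be proportional to
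$\sum_{j\ge0}\mu Q^j$. This sum has finite mass, since a renewal function grows at most linearly
and $\mu$ has finite mean. Applying $Q$ to the sum removes exactly the term $\mu$, so the sum is
invariant. We denote its normalization by $\pi$. For constant delay, compare the series in
\cite[Appendix A]{SV22}.

Let $X=\{0\}\cup(r,\infty)$. This set is closed under addition. Write $\sigma\simeq\sigma'$ if
the two tails agree on $X$. If $\sigma\simeq0$, then $\sigma$ is carried by $(0,r]$ and has mass
zero, so $\sigma S_t=0$ and $c_t(\sigma)=0$ for $t>r$. Therefore $S_t$ and $K_t$ act on
equivalence classes. By (\ref{K}) and $p(t)>0$, the following two spaces of classes coincide:
\begin{equation}\label{R}
R=\spn\{\mu K_v: v\text{ a word}\}=\spn\{\mu S_a:a\in X\}.
\end{equation}

\subsubsection{Conditions that give independent intervals}\label{easy}

By (\ref{k}) and right-continuity, (iii) is equivalent to
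\begin{equation}\label{blind}
f_{\mu S_a}(t)=G(a)f_\mu(t),\qquad a\in X,\ t>r.
\end{equation}
Every measure $\pi K_w$ is a mixture of the measures $\mu S_a$, $a\in X$. Thus (\ref{blind})
gives $f_\pi(w,t)=f_\pi(w)f_\mu(t)$, and so (iii)$\Rightarrow$(ii)$\Rightarrow$(i).

If $\dim R=1$, comparison of masses gives $\mu S_a\simeq G(a)\mu$ for $a\in X$, and
(\ref{blind}) follows. Statement (iv) gives $\dim R=1$. Hence (iv)$\Rightarrow$(iii), and
\begin{equation}\label{dim2}
\dim R\ge2\quad\text{if (iii) fails.}
\end{equation}

\subsubsection{The Markov property as a rank condition}

Call $\sigma$ \emph{silent} if $f_\sigma(w)=0$ for every word $w$, including the empty one.

\begin{lemma}\label{silent}
If (iii) fails, then $\sigma\simeq0$ for every silent $\sigma$.
\end{lemma}

\begin{proof}
Let $\sigma$ be silent and $t>r$. Then $\sigma K_t$ is silent. Its mass is zero, so
$c_t(\sigma)=-p(t)\bar\sigma(t)$. Hence
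\[
\sigma_t:=\sigma S_t-\bar\sigma(t)\mu=\sigma K_t/p(t)
\]
is silent. Repeating this operation with $a>r$ gives
\[
(\sigma_t)_a=\sigma_{t+a}-\bar\sigma(t)\big(\mu S_a-G(a)\mu\big).
\]
If $\bar\sigma(t)\ne0$ for some $t>r$, then $\mu S_a-G(a)\mu$ is silent for all $a>r$. This
implies (\ref{blind}), contrary to the assumption. So $\bar\sigma$ vanishes on $(r,\infty)$.
The empty word gives $\bar\sigma(0)=0$.
\end{proof}

\begin{lemma}\label{rank}
If the stationary ISIs form a Markov chain of order $n$ and (iii) fails, then
\begin{equation}\label{rank1}
\dim RK_w\le1\quad\text{for every word $w$ of length $n$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ have length $n$, and let $v,v',u$ be words of any fixed lengths. By the Markov property
and stationarity, $f_\pi(vwu)$ is almost everywhere the product of $f_\pi(vw)$ and a function of
$(w,u)$, and this function does not depend on the length of $v$. Hence
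\begin{equation}\label{minor}
f_\sigma(vwu)\,f_\sigma(v'w)=f_\sigma(vw)\,f_\sigma(v'wu)
\end{equation}
holds for $\sigma=\pi$ almost everywhere, and then everywhere by right-continuity.

Put one more letter in front of $v$ and another in front of $v'$, and integrate both over
$(L,\infty)$. We obtain (\ref{minor}) for
\[
\sigma=\int_L^\infty\pi K_t\,dt
=\int_L^\infty p(t)\,\pi S_t\,dt+\mu\int_L^\infty c_t(\pi)\,dt .
\]
The first term has mass at most $P(L)\bar\pi(L)=o(P(L))$ as $L\to\infty$. The coefficient of
$\mu$ is at least $\int_{(0,L]}(P(L)+k_L(s))\,\pi(ds)$. By Prop4(b) and Fatou's lemma, this
exceeds a fixed positive multiple of $P(L)$ for large $L$. So the normalized $\sigma$ tends to
$\mu$ in total variation, and (\ref{minor}) holds for $\sigma=\mu$.

This says that $f_\mu(v'w)\,\mu K_{vw}-f_\mu(vw)\,\mu K_{v'w}$ is silent. By
Lemma~\ref{silent}, its class is zero. The measures $\mu K_{vw}$ are positive, so the nonzero
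ones have positive mass, and their classes are all proportional. These classes span $RK_w$.
\end{proof}

In the next two subsections we assume that (i) holds with some order $n\ge1$ and that (iii)
fails, and we derive a contradiction. By (\ref{dim2}) and (\ref{rank1}), there is a word $w$ of
maximal length with $\dim RK_w\ge2$. Choose two positive measures $\nu_1,\nu_2$ of the form
$\mu K_{vw}$ whose classes span a plane $\Pi\subset R$. By maximality,
\begin{equation}\label{plane}
K_t\text{ is not injective on }\Pi\text{ for any }t>r.
\end{equation}

\subsubsection{Memory cannot be eliminated: the case $r=0$}

Let $\nu=\nu_1+\nu_2$. By Prop4(a),
\[
\int_0^{r_j}c_t(\nu)\,dt=\int_{(0,r_j]}\nu(ds)\int_s^{r_j}q(t\mid s)\,dt
\le\nu((0,r_j])\int_0^{r_j}p(t)\,dt .
\]
So there is $t_j\in(0,r_j)$ with $c_{t_j}(\nu)/p(t_j)\le\nu((0,r_j])$, and this bound tends to
zero. By (\ref{K}), the tail of $\nu_iK_{t_j}/p(t_j)$ tends to $\bar\nu_i$ at every point, for
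$i=1,2$. Since $\nu_1,\nu_2$ are linearly independent, $\det(\bar\nu_i(x_l))_{i,l=1,2}\ne0$ for
some $x_1,x_2$. Hence $\nu_1K_{t_j}$ and $\nu_2K_{t_j}$ are linearly independent for large $j$.
This contradicts (\ref{plane}).

\subsubsection{Memory cannot be eliminated: the case $r>0$}

Here we identify a class of measures with the restriction of its tail to $X$. In particular,
$\mu$ is identified with $G$.

\medskip\noindent
{\it Step 1: $G$ is an exponential polynomial for large arguments.}
Fix $t>r$. By (\ref{K}), $GS_aK_t^n$ equals $p(t)^nGS_{a+nt}$ plus a linear combination of
$G,GS_t,\dots,GS_{(n-1)t}$. So, by (\ref{rank1}), the classes $GS_a$ with $a>r+nt$ span a space
of dimension at most $n+1$.

Take $x_0>2r+nt$. The functions $G(x_0+a+\cdot)$, $a\ge0$, then span a finite-dimensional space
of right-continuous functions on $[0,\infty)$. Translations act on this space as a matrix
semigroup that is continuous at $0$, and hence has the form $e^{aB}$. Evaluation at the point
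$0$ shows that $G=E$ on $[x_0,\infty)$ for a real exponential polynomial $E$, possibly zero.
It is decaying because $G(x)\to0$.

Let $\mathcal E$ be the finite-dimensional space spanned by all translates of $E$. Its elements
are tails of finite signed measures, and are determined by their values on $X$. Every translation
is a bijection of $\mathcal E$. By analyticity, the translates $E(a+\cdot)$ with $a$ in any given
open interval span $\mathcal E$. Taking $a>x_0$ gives $\mathcal E\subset R$. Hence $N=G-E$
belongs to $R$, and it vanishes beyond $x_0$.

\medskip\noindent
{\it Step 2: $N=0$ on $X$.}
Let $\delta$ be the class of the unit mass at $r$. Its tail is $1$ at the point $0$ and vanishes
on $(r,\infty)$. For $t>r$ we have $\delta S_t=0$ and $\delta K_t=p(t)G$.

Suppose that $N\ne0$. We claim that, for some $t>r$,
\begin{equation}\label{Nt}
NS_t=N(t)\,\delta,\qquad \delta\in\spn\{N,NS_t\}.
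\end{equation}
If $N$ vanishes on $(r,\infty)$, then $N=N(0)\delta$, and any $t>r$ will do. Otherwise let
$b=\sup\{x>r:N(x)\ne0\}$, and choose $t>\max(r,b-r)$ with $N(t)\ne0$. Then $N(t+x)=0$ for
$x>r$, which gives (\ref{Nt}).

Put $W=\mathcal E+\spn\{N,\delta\}$. By (\ref{R}) and (\ref{Nt}), $W\subset R$. The image $WK_t$
contains $G=\delta K_t/p(t)$. Therefore, by (\ref{K}) and (\ref{Nt}),
\[
WK_t=WS_t+\spn\{G\}=\mathcal E+\spn\{NS_t,N\}=W .
\]
The space $W$ contains $G$ and $\delta$. They are linearly independent, because $G=\delta$ would
give $\dim R=1$. Thus $\dim RK_t^n\ge\dim W\ge2$, contrary to (\ref{rank1}). We conclude that
$G=E$ on $X$. In particular, $E(0)=1$ and $R=\mathcal E$.

\medskip\noindent
{\it Step 3: $\dim\mathcal E=2$.}
If $A\in\mathcal E$ and $AK_t=0$, then $p(t)A(t+\cdot)=-c_t(A)E$, so $A$ is a multiple of
$E(\cdot-t)$. By (\ref{plane}), for every $t>r$ the function $E(\cdot-t)$ therefore lies in $\Pi$
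and is annihilated by $K_t$. These functions span $\mathcal E$, so $\mathcal E=\Pi$.

The measure with tail $E(\cdot-t)$ has density $-E'(s-t)$. Its image under $K_t$ has mass zero.
By Prop3 this reads
\begin{equation}\label{volt}
p(t)E(-t)+\int_r^t\big(p(t)-q(t\mid s)\big)E'(s-t)\,ds=0,\qquad t>r.
\end{equation}

\medskip\noindent
{\it Step 4: Eq.~(\ref{volt}) is incompatible with inhibition.}
Put
\[
F_j=\int_r^{r_j}p(t)\,dt,\qquad J_j=\int_r^{r_j}(t-r)p(t)\,dt .
\]
Both are positive, and $J_j=o(F_j)$. Over the triangle $r<s<t<r_j$, the integral of $p(t)$ is
$J_j$. The integral of $p(t)-q(t\mid s)$ is $\int_r^{r_j}k_{r_j}(s)\,ds$, which we write as
$\theta_jJ_j$. Here $\theta_j\ge0$ by Prop4(a), and $\theta_j\le1$ because $q\ge0$. It follows
that the integral of $|p(t)-q(t\mid s)|$ is at most $2J_j$. Integrating (\ref{volt}) over
$(r,r_j)$ now gives
\[
E(-r)F_j-E'(-r)J_j+\theta_jE'(0)J_j=o(J_j).
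\]
Divide first by $F_j$, then by $J_j$, and pass to a subsequence. We obtain
\begin{equation}\label{bc}
E(-r)=0,\qquad E'(-r)=\theta E'(0)\quad\text{for some }\theta\in[0,1].
\end{equation}

Since $\dim\mathcal E=2$ and $E$ is decaying,
\[
E''+(\beta_1+\beta_2)E'+\beta_1\beta_2E=0,\qquad\operatorname{Re}\beta_i>0 .
\]
The $\beta_i$ are real, for otherwise $G=E$ would take negative values. So $E$ has at most one
real zero, and that zero is simple. From $E(-r)=0$ and $E(0)=1$ we get $E>0$ on $(-r,0]$ and
$E'(-r)>0$. Integration of the differential equation gives
\[
E'(0)-E'(-r)=-(\beta_1+\beta_2)-\beta_1\beta_2\int_{-r}^0E(x)\,dx<0 .
\]
Thus $E'(-r)>\max(0,E'(0))$, contrary to (\ref{bc}). This completes the proof that (i), (ii) and
(iii) are equivalent.

\subsubsection{Form of the exceptional delays}

Assume (iii), Det1 and Det2. If $G(r)=0$, then (iv) holds with $\beta=\infty$. So let $G(r)>0$.
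Recall that $|k_t|\le1$ and that $k_t$ vanishes outside $(r,t)$. By Det2, we can fix $t_*>r$ with
$\kappa_{t_*}\ne0$.

Suppose that the support of $\mu$ has a finite right end $\Delta$. For $r<a<\Delta$ we have
$G(a)>0$, and (iii) gives $|\kappa_{t_*}|\le\sup_{0<s\le\Delta-a}|k_{t_*}(s)|$. By Det1 the right
side tends to zero as $a\uparrow\Delta$, a contradiction. This proves the last assertion of
Theorem~\ref{main}.

Now assume Det3 too. The measure $\nu=\mu S_r$ is nonzero, and (iii) becomes
\begin{equation}\label{conv}
\int_{(a,\infty)}\big(k_t(s-a)-\kappa_t\big)\,\nu(ds)=0,\qquad a>0,\ t>r.
\end{equation}
This resembles the integrated Cauchy equation of Lau and Rao \cite{LauRao}, but lacks the
positivity used there. We apply the transform method from the theory of mean periodic functions
\cite{Kahane}, with three classical facts.
\begin{itemize}
\item[(F1)] If a quotient of two entire functions of exponential type is entire, then it is of
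exponential type (Lindel\"of; see \cite[Ch.~III]{Koosis}).
\item[(F2)] A finite signed measure on $\mathbb R$ whose Fourier transform extends to an entire
function of exponential type has compact support (the Phragm\'en--Lindel\"of and
Paley--Wiener--Schwartz theorems; see \cite[Ch.~III]{Koosis} and \cite[Thm.~7.3.1]{Hormander}).
\item[(F3)] For nonzero compactly supported distributions on $\mathbb R$,
$\max\supp(\sigma*\psi)=\max\supp\sigma+\max\supp\psi$ (Titchmarsh; see
\cite[Thm.~4.3.3]{Hormander}).
\end{itemize}

Let $\hat\nu(z)=\int e^{-zs}\nu(ds)$ for $\operatorname{Re}z>0$. Multiply (\ref{conv}) by
$ze^{-za}$ and integrate over $a>0$. Fubini's theorem gives $\hat\nu\,\Phi_t=\Psi_t$, where
\begin{align*}
\Phi_t(z)&=\kappa_t+z\int_0^tk_t(x)e^{zx}\,dx,\\
\Psi_t(z)&=\kappa_tG(r)+z\int_{(0,t)}\nu(ds)\int_s^tk_t(x)e^{z(x-s)}\,dx .
\end{align*}
These are entire functions of exponential type, and $\Phi_{t_*}(0)\ne0$. So $\hat\nu$ extends
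meromorphically to $\mathbb C$. It is bounded for $\operatorname{Re}z>0$, so its poles have
negative real parts. Every $\Phi_t$ vanishes at each pole, at least to the order of that pole.

If $z_1\ne z_2$ were poles, then $\Phi_t(z_1)=\Phi_t(z_2)$, and $z_1e^{z_1x}-z_2e^{z_2x}$ would be
orthogonal to every $k_t$. If $z_1$ were a multiple pole, then $\Phi_t'(z_1)=0$, and the same would
hold for $(1+z_1x)e^{z_1x}$. In either case the real or the imaginary part would violate Det3.
Hence $\hat\nu$ has at most one pole, and it is simple. As $\nu$ is real, this pole is a real
number $-\beta<0$ and has a real residue. The equation $\Phi_t(-\beta)=0$ reads
\begin{equation}\label{kappa}
\kappa_t=\int_0^\infty k_t(x)\,\beta e^{-\beta x}\,dx,\qquad t>r.
\end{equation}
So the measure $e^{-\beta s}ds$ also solves (\ref{conv}).

Let $\sigma=\nu-Ce^{-\beta s}ds$, where $C$ is the residue; if there is no pole, let $\sigma=\nu$.
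Then $\sigma$ solves (\ref{conv}), and its Laplace transform is entire. By (F1) and (F2), $\sigma$
has compact support. Suppose that $\sigma\ne0$, and let $b=\max\supp\sigma>0$. Put
$\psi(x)=k_{t_*}(-x)-\kappa_{t_*}$ for $-b\le x<0$, and $\psi=0$ elsewhere. By Det1,
$\max\supp\psi=0$. By (\ref{conv}), $\sigma*\psi$ vanishes on $(0,\infty)$. This contradicts (F3).

Thus $\sigma=0$. Since $\nu\ne0$, the pole exists, and $G(x)=C'e^{-\beta x}$ for $x>r$, with some
constant $C'$. The definition of $\kappa_{t_*}$ and Eq.~(\ref{kappa}) give
$\kappa_{t_*}=C'\kappa_{t_*}$, so $C'=1$. This proves (iv), and Theorem~\ref{main} is
established. $\Box$

\section{Discussion and Conclusions}

For constant delay, the memory of the output shows itself in singularities of the joint ISI
density \cite{KV13,V15,V18}. Theorem~\ref{models} shows that the memory does not depend on those
singularities. For the Poisson-driven models considered, no finite Markov order exists if the
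delay is lognormal, gamma with shape different from 1, a mixture of two different exponentials,
or uniform on an interval that reaches beyond $r$. Under the assumptions of Theorem~\ref{main},
the Markov order is either zero or infinite.

This alternative uses inhibition: it can fail without Prop4. Let $r=0$, let $p$ be the density of
a sum of independent exponential variables with rates $1,4,9$, and let $\mu$ have density
$4se^{-2s}$. Let the feedback impulse make the neuron fire after an exponential latency of rate
$9$, so that $q(t\mid s)=9P(s)e^{-9(t-s)}$ for $s\le t$. Since
\[
(z+1)(z+4)(z+9)=z(z+7)^2+36,
\]
the Laplace transforms of $p$ and $P$ have ratio $36/(z+7)^2$. That is,
\[
p(t)=36\int_0^tP(s)(t-s)e^{-7(t-s)}\,ds .
\]
The measures with densities $(A+Bs)e^{-2s}$ form a plane which contains $\pi$ and is invariant
under every $K_t$. Its element $\sigma$ with density $4(s-t)e^{-2(s-t)}$ satisfies
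$\sigma S_t=\mu$ and $c_t(\sigma)=-p(t)$, so $\sigma K_t=0$. Hence $K_t$ has rank one on this
plane, the normalized measure $\pi K_vK_t$ depends on $t$ only, and the ISIs form a Markov chain
of order one.

They are not independent. The density of $\pi$ is positive at $0$, so $c_t(\pi)$ and $f_\pi(t)$
are of exact order $t$ as $t\downarrow0$, whereas $p(t)$ and $f_\mu(t)$ are $O(t^2)$. The
normalized $\pi K_t$ therefore tends to $\mu$. Independence would then give $f_\mu(u)=f_\pi(u)$
for all $u>0$, which is false for small $u$.

Our results do not cover lines that hold several impulses, or inhibition that persists after a
spike. For the LIF neuron with non-Poisson input, weak reset ($\rho(m-1)h+h>V_0$) and unbounded
delay, we obtain the criterion (iii), but have not reduced it to (iv).

\appendix

\section{Appendix}

Here we prove Theorem~\ref{models}. In both models a spike occurs at an input impulse and returns
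the neuron to rest, so Cond1 holds. The first part of Prop3 is immediate. We check the remaining
assumptions of Theorem~\ref{main}.

\subsection{Complete reset}

Let $P^0(x)=\int_x^\infty p^0(u)\,du=e^{-\Lambda(x)}$. The function $\Lambda$ is continuously
differentiable, $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda'>0$ on $(0,\infty)$. We have
$p(t)=p^0(t-r)$ for $t>r$. The input is Poisson, so after a reset the neuron starts anew, as in
\cite[Sec.~3.2.2]{V18}. For $r<s\le t$ this gives
\begin{align*}
q(t\mid s)&=\eta P^0(s-r)p^0(t-s)+(1-\eta)p(t),\\
k_t(s)&=\eta\big(e^{-\Lambda(s-r)-\Lambda(t-s)}-e^{-\Lambda(t-r)}\big).
\end{align*}
Cond2, Prop3 and Det1 follow. Since $P^0(t-s)\ge P(t)$, we have $P(t)+k_t(s)\ge P(s)P(t)$, which
gives Prop4(b).

The function $\Lambda(x)/x$ is continuous and positive for $x>0$, and tends to zero as
$x\downarrow0$. For large $j$, let $x_j$ be the least $x>0$ at which it equals $1/j$. Then
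$x_j\to0$, and $\Lambda(x)<x/j$ on $(0,x_j)$. Hence $\Lambda(x)+\Lambda(x_j-x)<\Lambda(x_j)$ on
that interval. With $r_j=r+x_j$, this means
\begin{equation}\label{positive}
k_{r_j}(s)>0,\qquad r<s<r_j .
\end{equation}
This proves Prop4(a). It also proves Det3, because a nonzero real exponential polynomial has
constant sign on $(r,r_j)$ for large $j$.

For Det2, let $s_0=\inf\supp\nu$. If $s_0=r$, use (\ref{positive}). If $s_0>r$, then
$\Lambda'(s_0-r)>\Lambda'(0)$. So for $t>s_0$ close to $s_0$, and all $s\in[s_0,t)$, we have
$\Lambda(t-r)-\Lambda(s-r)>\Lambda(t-s)$. Thus $k_t>0$ on $[s_0,t)$, and $\int k_t\,d\nu>0$.
Part (a) is proven.

\subsection{LIF neuron with partial reset}

For general $\eta$, the function $q$ is a mixture of $p$ and the function $q$ for $\eta=1$, and
$k_t$ is multiplied by $\eta$. So we may take $\eta=1$. Let $g$ be the density of the input
intervals.

\medskip\noindent
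{\it Cond2 and Prop3.}
Fewer than $m$ input impulses cannot trigger the neuron. On the other hand, it fires no later than
at the end of any sufficiently tight cluster of $m$ impulses that comes after the refractory period
and is not interrupted by feedback. Hence the ISI is almost surely finite. Its density is
\[
q(t\mid s)=\sum_{j\ge1}\ \int\limits_{0<u_1<\dots<u_j<t}
g(u_1)g(u_2-u_1)\cdots g(t-u_j)\,\chi\,du ,
\]
where $\chi$ is the indicator that input impulses at $u_1,\dots,u_j,t$ produce their first spike
at $t$. If $s=t$, we let the feedback act first. The $j$th term is at most
$(\sup g)^{j+1}t^j/j!$.

Fix $(s,t)$ with $r<s\le t$. For almost every $u$, no $u_i$ equals $r$ or $s$, and no input
impulse brings the voltage exactly to $V_0$. For such $u$, the indicator $\chi$ is constant near
$(s,t)$ within the set $\{r<s\le t\}$. Dominated convergence gives Prop3. The same argument shows
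that $p$ is continuous on $(r,\infty)$. It is positive there, because $m-1$ impulses may arrive
just before $t$.

\medskip\noindent
{\it Prop4, Det1 and Det2.}
Drive a free neuron and an inhibited one with the same input. Until the free one fires, its voltage
is at least that of the other. Therefore $k_t(s)$ is the probability that the free neuron has fired
by time $t$ and the inhibited one has not. So $k_t(s)\ge0$, which gives Prop4. Also,
$k_t(s)\le\int_0^sg(u)\,du$, which gives Det1.

Choose $x>0$ with
\[
\rho(m-1)he^{-x/\tau}+h<V_0<(m-1)he^{-x/\tau}+h .
\]
Let $s>r$. With positive probability, the first $m-1$ input impulses arrive just before $s$, and
the next one arrives near $s+x$. The free neuron then fires strictly earlier than the inhibited
one. Hence $\int_0^\infty k_t(s)\,dt>0$ for every $s>r$, and Det2 follows by Tonelli's theorem.
This proves the first assertion of part (b).

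\medskip\noindent
{\it Det3 when $\rho(m-1)h+h\le V_0$.}
Let $r<s<t$. With positive probability there are exactly $m$ input impulses in $(0,t]$, of which
$m-1$ arrive just before $s$ and one just after $s$. Then only the free neuron fires. So $k_t>0$
on $(r,t)$, and Det3 follows as it did from (\ref{positive}).

\medskip\noindent
{\it Det3 when $\rho(m-1)h+h>V_0$ and the input is Poisson with intensity $\lambda$.}
In this case inhibition has no effect on the shortest ISIs, and another argument is needed. Define
$T>0$ by $\rho(m-1)he^{-T/\tau}+h=V_0$. Let $t=r+T+y$ with small $y>0$, and let the input impulses
in $(r,t]$ arrive at times $r+u_1<r+u_2<\cdots$. After the $m$th of them, the inhibited voltage is
\[
h+h\sum_{i<m}\rho_ie^{-(u_m-u_i)/\tau},
\]
where $\rho_i=\rho$ if $u_i<s-r\le u_m$, and $\rho_i=1$ otherwise.

If some $\rho_i$ equals $1$, this voltage is at least $h+h(\rho(m-2)+1)e^{-(T+y)/\tau}$, which
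exceeds $V_0$ for small $y$. In particular, the free neuron fires at the $m$th impulse. If the
inhibited neuron does not fire then, an $(m+1)$st impulse would bring its voltage to at least
$h+\rho mhe^{-(T+y)/\tau}$, which also exceeds $V_0$ for small $y$. Thus $k_t(s)$ is the
probability that there are exactly $m$ impulses in $(r,t]$, that $u_{m-1}<s-r\le u_m$, and that
$(u_1,\dots,u_{m-1})\in\Omega_{u_m-T}$. Here
\[
\Omega_v=\Big\{0<u_1<\dots<u_{m-1}:\ \sum_{i<m}e^{u_i/\tau}\le(m-1)e^{v/\tau}\Big\}.
\]
This set is empty for $v\le0$. For small $v>0$, all its points have $u_{m-1}<T$.

Suppose that $\varphi$ violates Det3. Then $Y(x)=\int_{r+x}^\infty\varphi(s)\,ds$ is a nonzero
decaying exponential polynomial, and for all small $y$
\[
0=\int k_t(s)\varphi(s)\,ds=\lambda^me^{-\lambda(T+y)}\int_0^ydv\int_{\Omega_v}
\big(Y(u_{m-1})-Y(T+v)\big)\,du .
\]
Writing $|\Omega_v|$ for the volume, we get for small $v>0$
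\begin{equation}\label{Y}
Y(T+v)\,|\Omega_v|=\int_{\Omega_v}Y(u_{m-1})\,du .
\end{equation}
The substitution $e^{u_i/\tau}=1+(m-1)(e^{v/\tau}-1)\xi_i$ maps $\Omega_v$ onto the fixed set
$\{0<\xi_1<\dots<\xi_{m-1},\ \sum\xi_i\le1\}$. It shows that both sides of (\ref{Y}) are real
analytic in $v>0$. So (\ref{Y}) holds for all $v>0$.

The set $\Omega_v$ contains all points of the cone $0<u_1<\dots<u_{m-1}$ with $u_{m-1}\le v$, and
none with $u_{m-1}>v+\tau\log(m-1)$. Hence the left side of (\ref{Y}) tends to zero as
$v\to\infty$, and the integral of $Y(u_{m-1})$ over the whole cone vanishes. The right side of
(\ref{Y}) is therefore minus the integral over the rest of the cone, and
\[
|Y(T+v)|\,\frac{v^{m-1}}{(m-1)!}\le\int_v^\infty|Y(x)|\,\frac{x^{m-2}}{(m-2)!}\,dx .
\]
The leading terms of $Y$ determine $\gamma>0$ and an integer $l\ge0$ such that
\[
0<\limsup_{x\to\infty}|Y(x)|\,x^{-l}e^{\gamma x}<\infty .
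\]
The upper bound and the preceding inequality give $Y(T+v)=O(v^{l-1}e^{-\gamma v})$, which
contradicts the lower bound. So Det3 holds, and Theorem~\ref{models} is proven. $\Box$

\end{document}
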